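# On the limits of high-dimensional inference with a fixed design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In sparse linear regression, debiasing gives root-$n$ inference for a coefficient, conditionally on a suitable design, when the number $K$ of nonzero nuisance coefficients is below $\sqrt n$ up to logarithms. The constrained likelihood ratio test of Zhu, Shen and Pan permits a far larger $K$, but requires a separation condition on the nuisance coefficients. This article asks whether some design and some test can avoid both restrictions. We assume Gaussian errors with known variance. If $K/\sqrt n\to\infty$, then for **every** $n\times p$ design at most $(1+o(1))n$ coefficients can be tested at the root-$n$ rate uniformly over $K$-sparse nuisance parameters. Asymptotically, this is the same bound as without any sparsity assumption. For designs with sparse eigenvalues bounded below, we show that optimally weighted debiasing is minimax within a factor $\log p$. For designs with a polynomially small restricted isometry constant, we determine the minimax rate up to constants. It is the value of a convex program and is attained by a nonlinear bias correction. For a typical standard Gaussian matrix with $(1+\eta)n\le p\le n^{1/\eta}$ and $K\le n^{1-\eta}$, conditional root-$n$ testing is possible if and only if $K=O(\sqrt n/\log(ep/n))$.

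Key words: Conditional inference, Debiasing, High-dimensionality, $L_0$-constraint, Minimax testing, Square-root barrier.

## 1 Introduction

When predictors outnumber observations, inference about one regression coefficient rests on an assumption about the others, usually that at most $K$ of them are nonzero. Often the design is chosen by the experimenter, or a single matrix is reused for many responses. Even a random design is typically ancillary. It is therefore natural to ask for guarantees that hold for the matrix at hand.

Two kinds of methods provide them. Debiased estimators [24, 20, 11] are conditionally valid on suitable designs when $K\log p=o(\sqrt n)$. Zhu, Shen and Pan [25] objected to the variance that debiasing adds, and proposed a likelihood ratio with an $L_0$-constraint on the nuisance parameters. For one coefficient, their Theorem 2 gives a chi-square limit when $K=o(n)$ is the true sparsity and a degree of separation condition holds. Their Lemma 1 shows that the statistic can fail without separation. This leaves open whether the failure belongs to their statistic, to an unfavorable design, or to the problem itself.

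The existing minimax theory mainly concerns random designs. For Gaussian rows with unknown covariance, Cai and Guo [5] obtained the rate $n^{-1/2}+K\log p/n$ when $K\le p^{1/2-\eta}$ and $K\lesssim n/\log p$; see also [17, 23]. With known covariance, the root-$n$ rate is attainable for $K$ nearly linear in $n$, if probabilities are averaged over the design [5, 12, 3]. These results suggest that the square-root restriction comes from not knowing the design distribution.

For a fixed design, sharp results are available under convex constraints [10, 2]. The $L_0$-constraint is not convex, and comparing two sparse vectors gives only the bound $n^{-1/2}$ when sparse eigenvalues are bounded below. Quadratic sample size requirements are known for sup-norm recovery with a worst-case dense tail [15], or with noise that may depend on the design [7]. Neither perturbation is available when the signal is exactly sparse and the noise is independent and Gaussian.

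In this article, we show that the square-root restriction holds for all designs. Throughout, errors are Gaussian with known variance $\sigma^2$. In the usual scale, with columns of norm $\sqrt n$, all but $(1+\eta)n$ coefficients of any design have minimax detection radius at least

$$c_\eta\,\sigma\left\{\frac1{\sqrt n}+\frac{K}{n\sqrt{\log(e+K^2/n)}}\right\}.$$

Gaussian matrices attain this bound when $(1+\eta)n\le p=O(n)$ and $K\le n^{1-\eta}$. We also prove a lower bound for each individual design and coefficient. When sparse eigenvalues are bounded below, it shows that the bias–variance trade-off of debiasing is unavoidable up to a logarithm. Under a restricted isometry condition with a polynomially small constant, we remove this logarithm and obtain the exact order.

The lower bounds come from one lemma. A differential inequality for compound Poisson priors converts any good test into an analytic function that is small along every nuisance column, with no condition on the design. Dualities of this kind were developed for product experiments in [16]. We also use polynomial approximation and unbiased estimation of smooth surrogates as in [14, 6, 9], and a rank argument of the type in [22, 1]. A change of regime at $K\asymp\sqrt p$ is familiar from the sequence model [8, 9].

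Section 2 treats arbitrary designs. Section 3 gives the exact rates. Section 4 constructs the estimator that attains them, and Section 5 contains the proofs.

## 2 Tests under a sparsity constraint

Let

$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{1}$$

where $X$ is a fixed $n\times p$ matrix with nonzero columns $x_1,\dots,x_p$. We rescale so that $\sigma=1$ and $\|x_i\|_2=1$. For standardized predictors, coefficients are then measured in units of $\sigma/\sqrt n$.

For an integer $1\le K<p$, let $\Theta_j(K)=\{\beta:\|\beta_{-j}\|_0\le K\}$. As in [25], the coefficient under test is unconstrained. Fix a level $\alpha$ and a power $\pi$ with $0<\alpha<\pi<1$. The *detection radius* $R_j=R_j(X,K)$ is the infimum of those $R>0$ for which some test $\varphi:\mathbb R^n\to[0,1]$ satisfies, for all $\beta\in\Theta_j(K)$,

$$\mathbb E_\beta\varphi\le\alpha\ \text{ if }\beta_j=0,\qquad \mathbb E_\beta\varphi\ge\pi\ \text{ if }|\beta_j|\ge R. \tag{2}$$

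The root-$n$ rate corresponds to $R_j=O(1)$.

If an estimator satisfies $|\hat\beta_j-\beta_j|\le\rho$ with probability at least $\max(1-\alpha,\pi)$ throughout $\Theta_j(K)$, then $R_j\le2\rho$. Lower bounds on $R_j$ therefore apply to estimation and confidence intervals. Constants $c,C$ may depend on $(\alpha,\pi)$, and on other quantities only as indicated.

### 2.1 Detection radius for an arbitrary design

Let $\mathcal A_j=\{a\in\mathbb R^n:\langle a,x_j\rangle=1\}$ and $z(a)=X_{-j}^\top a$. A debiased estimator has the form $\tilde\beta_j+\langle a,Y-X\tilde\beta\rangle$, where $a\in\mathcal A_j$ and $\tilde\beta$ is a pilot estimator. Its noise term has standard deviation $\|a\|_2$, and its remainder is at most $\|z(a)\|_\infty\|\tilde\beta-\beta\|_1$. The best trade-off between the two is described by

$$M_j(s)=\min_{a\in\mathcal A_j}\{\|a\|_2+s\|z(a)\|_\infty\}.$$

**Theorem 1** *(Cost of debiasing) For every $X$, $j$ and $K$,*

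$$R_j\ge c\,M_j\big(K/\sqrt{\log(eK)}\big).$$

*If, for some $\phi\in(0,1]$,*

$$\|Xv\|_2\ge\phi\|v\|_2\quad\text{whenever }\|v\|_0\le2K+1, \tag{3}$$

*then a debiased estimator gives $R_j\le C\,M_j(K\sqrt{\log p}/\phi)$.*

The upper bound is the standard calculation of [24, 11]; the lower bound is the new part. The two differ by a factor of at most $C\phi^{-1}\log p$. Under (3), no likelihood method can improve on optimally weighted debiasing by more than this factor, uniformly over $\Theta_j(K)$.

**Theorem 2** *(Square-root barrier) Let $X$ be any $n\times p$ design, $0<\eta\le1$ and $R\ge1$. If $R_j\le R$ for at least $(1+\eta)n$ indices $j$, then*

$$K\le CR\sqrt{\eta^{-1}n\log(eR/\eta)}. \tag{4}$$

*Consequently, all but at most $(1+\eta)n$ indices satisfy*

$$R_j\ge c_\eta\left\{1+\frac{K}{\sqrt{n\log(e+K^2/n)}}\right\}. \tag{5}$$

If $K/\sqrt n\to\infty$ and $R$ is fixed, at most $(1+o(1))n$ indices have $R_j\le R$. This holds however close the fixed power $\pi$ is to $\alpha$.

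The exceptional set cannot be made smaller to first order. To see this, take $n-1$ orthonormal columns and let all remaining columns be orthogonal to them. Knowing the exact sparsity does not help either: power functions are continuous, and vectors with exactly $K$ nonzero nuisance coefficients are dense in $\Theta_j(K)$.

The mechanism is as follows. When $p$ exceeds $n$ by a constant factor, many columns are combinations of the others with coefficients of $L_1$-norm $O(\sqrt n)$. Changing $\beta_j$ by $R$ is then equivalent to a dense change of the nuisance parameter of $L_1$-norm about $R\sqrt n$. In Gaussian noise, such a change can be imitated by roughly $R\sqrt n$ randomly placed jumps.

Taking $\alpha=1/4$, $\pi=3/4$ and $\eta=1/2$ gives a consequence for estimation.

**Corollary 1** *(Sup-norm loss) Let $X$ be any design with $p\ge2n$. If $\mathbb P_\beta(\|\hat\beta-\beta\|_\infty\le\rho)\ge3/4$ whenever $\|\beta\|_0\le K+1$, then $\rho\ge cK/\sqrt{n\log(e+K^2/n)}$.*

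In the usual scale, the sup-norm rate $\sigma\sqrt{\log p/n}$ thus requires $n\gtrsim K^2/(\log p\,\log\log p)$ for every such design.

### 2.2 Degree of separation

Define $R_j^\kappa$ like $R_j$, but impose (2) only when every nonzero nuisance coefficient has absolute value at least $\kappa\sqrt{\log K}$.

**Theorem 3** *(Weak separation) For every $\eta\in(0,1)$ there are $\kappa,c_\eta>0$ such that, for every $X$ and $K$, all but at most $2n$ indices satisfy*

$$R_j^\kappa\ge c_\eta K^{1-\eta}/\sqrt n.$$

Let $A^0$ be the support of the nuisance parameter. In our scale, Assumption 3 of [25] requires the squared distance from $X\beta$ to the span of $X_{A\cup\{j\}}$ to be at least $C_0|A^0\setminus A|\log p$ whenever $|A|\le|A^0|$. If (3) holds and $K\ge p^\delta$, the parameters in Theorem 3 satisfy this with $C_0=\delta\phi^2\kappa^2$.

Thus, when $K$ is polynomially larger than $\sqrt n$ and $p$ is polynomial in $n$, separation of order $\log p$ with a small constant is insufficient for any test. In this comparison, the test knows an upper bound on the sparsity but not its exact value.

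## 3 Power analysis

### 3.1 Exact order of the detection radius

Let $\psi(t)=\exp(t^2-t^{-2})$ for $t>0$, with $\psi(0)=0$. The function $s\mapsto\psi(\sqrt s)$ is increasing and convex, since its second derivative is $(1+2s^{-2}-2s^{-3}+s^{-4})\psi(\sqrt s)>0$. Hence $\psi$ is convex, and

$$\|z\|_{(K)}=\inf\Big\{\lambda>0:\sum_i\psi(K|z_i|/\lambda)\le K^2\Big\}$$

is a norm. Note that

$$\psi^{-1}(s)\asymp\sqrt{\log(es)}\ \ (s\ge1),\qquad \psi^{-1}(s)\asymp1/\sqrt{\log(e/s)}\ \ (0<s\le1). \tag{6}$$

**Assumption 1** (Restricted isometry). For a constant $\delta>0$, $\|X_T^\top X_T-I\|_{\rm op}\le p^{-\delta}$ whenever $|T|\le4K$.

**Theorem 4** *(Minimax rate for a given design) Under Assumption 1, for every $j$,*

$$R_j\asymp\min_{a\in\mathcal A_j}\big\{\|a\|_2+\|z(a)\|_{(K)}\big\}, \tag{7}$$

*with constants depending only on $(\alpha,\pi,\delta)$. The lower bound requires only $\max_{i\ne k}|\langle x_i,x_k\rangle|\le p^{-\delta}$.*

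The rate depends on the whole profile of $z(a)$, whereas ordinary debiasing uses only its largest entry. The upper bound follows from an expansion.

**Proposition 1** *(Expansion of the corrected estimator) Under Assumption 1, for every $a\in\mathcal A_j$ the estimator (9) satisfies $\hat\beta_j-\beta_j=\langle a,\epsilon\rangle+\Delta$, where, for every $\varsigma\in(0,1)$,*

$$\sup_{\beta\in\Theta_j(K)}\mathbb P_\beta\big(|\Delta|>C_{\delta,\varsigma}\|z(a)\|_{(K)}\big)\le\varsigma.$$

### 3.2 Gaussian designs

Define

$$\omega=\begin{cases}\log(ep/K^2),&K^2\le p,\\[2pt] \sqrt{\log(ep/n)/\log(eK^2/n)},&K^2>p.\end{cases}$$

**Theorem 5** *(Conditional minimax rate) Let $X$ be obtained by normalizing the columns of a matrix with independent $N(0,1)$ entries. Fix $j$ and $\eta\in(0,1)$, and suppose that $(1+\eta)n\le p\le n^{1/\eta}$ and $K\le n^{1-\eta}$. On a set of designs with probability tending to one, the following hold.*

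*(i) $R_j\asymp1+K\omega/\sqrt n$, with constants depending only on $(\alpha,\pi,\eta)$.*

*(ii) $R_j=O(1)$ if and only if $K\log(ep/n)=O(\sqrt n)$.*

*(iii) If $K\log(ep/n)=o(\sqrt n)$, the estimator (9) with $a=x_j$ satisfies $\hat\beta_j-\beta_j\xrightarrow{d}N(0,1)$, conditionally on $X$ and uniformly over $\Theta_j(K)$.*

In the usual scale, part (i) includes the following cases.

| Regime | Detection radius divided by $\sigma$ |
|---|---|
| $K\le p^{1/2-\eta}$ | $n^{-1/2}+K\log p/n$ |
| $K\ge\sqrt p$ and $p\ge n^{1+\eta}$ | $K/n$ |
| $p\asymp n$ | $n^{-1/2}+K/\{n\sqrt{\log(e+K^2/n)}\}$ |

The first rate agrees with the unknown-covariance rate of [5]. The other two improve on the usual debiasing bound, by a factor as large as $(\log n)^{3/2}$. The third shows that (5) is sharp.

The design distribution is known here, so unconditional root-$n$ inference is possible throughout the range of Theorem 5 [5, 12]. For $K\ge n^{1/2+\eta}$, requiring conditional validity therefore costs a power of $n$.

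## 4 Computation

Since $\langle a,Y\rangle=\beta_j+\sum_{i\ne j}z_i\beta_i+\langle a,\epsilon\rangle$ with $z=z(a)$, the task is to estimate the middle term. The weights $a$ may be chosen by the convex program (7).

Set $r=\lceil2/\delta\rceil$. For each odd $m<2r$, let $S_m$ be the linear combination of $\sin(ku/r)$, $k=1,\dots,r$, that satisfies

$$S_m^{(l)}(0)=\mathbb I(l=m),\qquad 0\le l<2r.$$

It exists because the conditions for odd $l$ form a nonsingular Vandermonde system.

For a sum $S(u)=\sum_kc_k\sin(w_ku)$, write $S^\sharp(u)=\sum_kc_ke^{w_k^2/2}\sin(w_ku)$. Then $\mathbb ES^\sharp(u+Z)=S(u)$ for $Z\sim N(0,1)$. Let $\tau_t(u)=\operatorname{sgn}(u)(|u|-2/t)_+$ and $\bar\tau_t(u)=\mathbb E\tau_t(u+Z)$. Put $f_0=0$ and

$$f_t(u)=\begin{cases}tu-[S_1(t\,\cdot)]^\sharp(u),&t\ge1,\\[2pt] t\Big\{\tau_t(u)-\sum_{m<2r,\ m\text{ odd}}\bar\tau_t^{(m)}(0)S_m^\sharp(u)\Big\},&0<t<1.\end{cases} \tag{8}$$

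Draw $\xi\sim N(0,I_n)$ independently of $Y$. The vectors $Y'=(Y+\xi)/\sqrt2$ and $Y''=(Y-\xi)/\sqrt2$ are independent, each with distribution $N(X\beta/\sqrt2,I_n)$. Let $\tilde\beta$ minimize $\|Y'-Xv\|_2$ over $v\in\Theta_j(K)$. This is the $L_0$ version of the constrained estimator in [25].

With $b=\|z\|_{(K)}/K$ and $t_i=|z_i|/b$, define

$$\hat\beta_j=\langle a,Y\rangle-\sqrt2\sum_{i\ne j}\Big\{z_i\tilde\beta_i+b\operatorname{sgn}(z_i)f_{t_i}\big(\langle x_i,Y''-X\tilde\beta\rangle\big)\Big\}. \tag{9}$$

If $z=0$, the sum is omitted. Any pilot computed from $Y'$ that lies in $\Theta_j(K)$ and obeys the bound of Lemma 3 may replace $\tilde\beta$.

The mean of $f_t(u+Z)$ stays within a constant of $tu$, but is very flat at zero. This flatness prevents small correlations between columns from accumulating over the inactive coordinates.

## 5 Appendix

Let $L_m(y)=\exp(\langle m,y\rangle-\|m\|_2^2/2)$. To each $f$ with $\mathbb Ef(\epsilon)=0$ and $\mathbb Ef(\epsilon)^2<\infty$, associate

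$$F(m)=\mathbb E\{f(\epsilon)(L_m(\epsilon)-1)\}=\mathbb Ef(m+\epsilon).$$

The Hermite expansion of $f$ gives

$$F(m)=\sum_{l\ge1}\frac{\langle\Gamma_l,m^{\otimes l}\rangle}{l!},\qquad \|F\|^2:=\sum_{l\ge1}\frac{\|\Gamma_l\|_2^2}{l!}=\mathbb Ef(\epsilon)^2,$$

where $\Gamma_l=\nabla^lF(0)$. Denote the Hilbert space of these functions by $\mathcal F$.

Write $G=X^\top X$. Its entrywise power $G^{\circ l}$ is the Gram matrix of the tensors $x_i^{\otimes l}$. If the off-diagonal entries of $G$ are at most $p^{-\delta}$ in absolute value, Gershgorin's theorem gives

$$\|G^{\circ l}\|_{\rm op}\le1+p^{1-\delta l}\le2\qquad(l>r=\lceil2/\delta\rceil). \tag{10}$$

**Lemma 1** *(From a test to an analytic function) Let $U$ be $\mathbb R$ or a half-line $[u_*,\infty)$ with $u_*\ge0$. Suppose a test satisfies (2) for all $\beta\in\Theta_j(K)$ whose nonzero nuisance coefficients lie in $U$. Put $b=4R/\{(\pi-\alpha)K\}$. Then there is $F\in\mathcal F$ with*

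$$\nabla F(0)\in\mathcal A_j,\qquad\|F\|\le Kb/4,\qquad|F(ux_i)|\le b\quad(i\ne j,\ u\in U).$$

**Proof of Lemma 1:** Let $\gamma=\pi-\alpha$ and $g_0(y)=R\langle x_j,y\rangle$. Let $\mathcal C$ be the set of finite sums

$$g=\sum_kw_k(L_{m_k}-1),\qquad \sum_k|w_k|\le\gamma K/4,$$

where each $m_k$ has the form $ux_i$ with $i\ne j$ and $u\in U$. This set is convex and symmetric. We first show that $\|g_0+g\|\ge\gamma$ for all $g\in\mathcal C$, in the Gaussian $L_2$-norm.

For $t\in[0,1]$, take independent Poisson variables $N_k$ with means $tw_k^++(1-t)w_k^-$, independent of $\epsilon$. Set

$$W_t=tRx_j+\sum_kN_km_k,\qquad \Pi(t)=\mathbb E\varphi(W_t+\epsilon).$$

By Markov's inequality, $\sum_kN_k\le K$ with probability at least $1-\gamma/4$. On this event $W_t=X\beta$ for an admissible $\beta$ with $\beta_j=tR$, because $U$ is closed under addition. Therefore $\Pi(1)-\Pi(0)\ge\gamma/2$.

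For a Poisson variable $N$ and a bounded function $h$, the derivative of $\mathbb Eh(N)$ with respect to the mean is $\mathbb E\{h(N+1)-h(N)\}$. For every $m$, we also have

$$\mathbb E\varphi(m+m_k+\epsilon)=\mathbb E\{\varphi(m+\epsilon)L_{m_k}(\epsilon)\},\qquad \nabla_m\mathbb E\varphi(m+\epsilon)=\mathbb E\{\varphi(m+\epsilon)\epsilon\}.$$

Combining these identities,

$$\Pi'(t)=\mathbb E\big[\varphi(W_t+\epsilon)\{g_0(\epsilon)+g(\epsilon)\}\big].$$

The factor in braces has mean zero, so $\varphi$ may be replaced by $\varphi-1/2$. Hence $|\Pi'(t)|\le\|g_0+g\|/2$, and integration over $t$ proves the claim.

Now project $g_0$ onto the closure of $\mathcal C$, and let $f$ be the residual divided by its norm. Then $f$ has mean zero and

$$\langle f,g_0\rangle\ge\gamma+\sup_{g\in\mathcal C}\langle f,g\rangle.$$

For the associated $F\in\mathcal F$, this reads

$$R\langle\nabla F(0),x_j\rangle\ge\gamma\|F\|+\frac{\gamma K}4\sup_{i\ne j,\,u\in U}|F(ux_i)|.$$

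Dividing $F$ by the positive number $\langle\nabla F(0),x_j\rangle$ proves the lemma. ∎

We use three classical inequalities for a polynomial $P$ of degree at most $D$ [4].

- Bernstein: $|P'(0)|\le(D/\mu)\sup_{[-\mu,\mu]}|P|$.
- Markov: $|P'(0)|\le(2D^2/\mu)\sup_{[0,\mu]}|P|$.
- Chebyshev: $\sup_{[0,\mu]}|P|\le\{(1+\sqrt\theta)/(1-\sqrt\theta)\}^D\sup_{[\theta\mu,\mu]}|P|$ for $0\le\theta<1$.

Put $\mu_D=\sqrt{D/(4e)}$. Since $l!\ge(l/e)^l$,

$$\sum_{l>D}\mu_D^{2l}/l!\le4^{-D}. \tag{11}$$

**Lemma 2** *(Derivative at zero) Let $h(u)=\sum_{l\ge1}h_lu^l/l!$, let $r\ge1$ be an integer, and suppose $s^2=\sum_{l>r}h_l^2/l!<\infty$.*

*(a) If $|h|\le1$ on $\mathbb R$, then $|h_1|\le C_r\psi^{-1}(s^2)$.*

*(b) For every $\eta>0$ there is $\kappa>0$ with the following property. If $r=1$, $K\ge2$, $s\le K$ and $|h|\le1$ on $[\kappa\sqrt{\log K},\infty)$, then $|h_1|\le C_\eta K^\eta$.*

**Proof of Lemma 2:** Let $P$ be the Taylor polynomial of $h$ of degree $D\ge r$. By the Cauchy–Schwarz inequality,

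$$\sup_{[-\mu,\mu]}|h-P|\le s\Big(\sum_{l>D}\mu^{2l}/l!\Big)^{1/2}. \tag{12}$$

(a) If $s\ge1/2$, take $D=r+\lceil\log_2(s\vee1)\rceil$ and $\mu=\mu_D$. If $0<s<1/2$, take $D=r$ and $\mu^2=\log(1/s^2)$. In both cases (12) is at most one, so Bernstein's inequality gives $|h_1|\le2D/\mu$. Now apply (6). If $s=0$, then $h$ is a bounded polynomial and $h_1=0$.

(b) Take $D=\lceil\log_2K\rceil$, $\mu=\mu_D$ and $\kappa\le1/16$. Then $\theta=\kappa\sqrt{\log K}/\mu\le4\kappa\le1/4$. By (11) and (12), $|P|\le2$ on $[\theta\mu,\mu]$. The Chebyshev and Markov inequalities give

$$|h_1|\le4D^2\mu^{-1}e^{6D\sqrt\kappa},$$

which is at most $C_\eta K^\eta$ for small $\kappa$. ∎

**Lemma 3** *(Pilot estimator) Under (3), least squares over $\Theta_j(K)$ in model (1) satisfies $\|\tilde\beta-\beta\|_2\le C_\varsigma\sqrt{K\log p}/\phi$ with probability at least $1-\varsigma$, for every $\beta\in\Theta_j(K)$.*

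**Proof of Lemma 3:** The error $d=\tilde\beta-\beta$ is $(2K+1)$-sparse and satisfies $\|Xd\|_2^2\le2\langle\epsilon,Xd\rangle$. Thus $\|Xd\|_2\le2\max_{|T|\le2K+1}\|P_T\epsilon\|_2$, where $P_T$ projects onto the span of $X_T$. A chi-square tail bound, a union bound and (3) give the result. ∎

**Lemma 4** *(Correction functions) Let $H_t(u)=\mathbb Ef_t(u+Z)$ and fix $u_0>0$. With $C$ depending only on $(r,u_0)$, the following hold for all $t\ge0$.*

*(a) $|H_t(u)-tu|\le C$ for all $u$.*

*(b) $|H_t^{(l)}(u)|\le C(1+t)^{2r}|u|^r$ for $|u|\le u_0$ and $0\le l\le r$.*

*(c) $\operatorname{Var}f_t(u+Z)\le C\{\psi(t)+\mathbb I(|u|>u_0)\}$ for all $u$.*

**Proof of Lemma 4:** By construction, the derivatives of $H_t$ of orders $0,\dots,2r-1$ vanish at zero. By Taylor's theorem, (b) follows once $\sup|H_t^{(2r)}|\le C(1+t)^{2r}$.

For $t\ge1$, we have $H_t(u)=tu-S_1(tu)$, which gives (a) and the derivative bound. The frequencies of $S_1(t\,\cdot)$ are at most $t$, so the variance is at most $2t^2+Ce^{t^2}\le C\psi(t)$.

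For $0<t<1$ and $|u|\le u_0$,

$$\mathbb E\tau_t(u+Z)^2\le C\exp\{-(2/t-u_0)_+^2/2\}\le Ce^{-1/t^2}\le C\psi(t).$$

The Hermite expansion at $u=0$ then gives $|\bar\tau_t^{(m)}(0)|^2\le C\psi(t)\le C$ for $m<2r$. These two bounds prove (c) for $|u|\le u_0$.

The function $\tau_t$ is 1-Lipschitz. Hence $\operatorname{Var}\tau_t(u+Z)\le1$ and $|\bar\tau_t^{(2r)}(u)|\le C$ for all $u$, which completes (b) and (c). Finally, $|\bar\tau_t(u)-u|\le2/t$ gives (a). ∎

**Proof of Theorem 1:** Let $R>R_j$, and take $F$ and $b$ from Lemma 1 with $U=\mathbb R$. The vector $a=\nabla F(0)\in\mathcal A_j$ satisfies $\|a\|_2\le\|F\|\le CR$.

For $i\ne j$, the function $h(u)=F(ux_i)/b$ is bounded by one. Its coefficients are $h_l=\langle\Gamma_l,x_i^{\otimes l}\rangle/b$, so $\sum_lh_l^2/l!\le K^2$. Lemma 2(a) gives $|\langle a,x_i\rangle|\le Cb\sqrt{\log(eK)}$. Hence $M_j(K/\sqrt{\log(eK)})\le CR$, which proves the lower bound. In particular, $R_j\ge c$.

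For the upper bound, use the pilot of Lemma 3. The debiased estimator has error $\langle a,\epsilon\rangle+\sum_{i\ne j}z_i(\beta_i-\tilde\beta_i)$, and $\|\tilde\beta-\beta\|_1\le C_\varsigma K\sqrt{\log p}/\phi$ with probability at least $1-\varsigma$. Choose $\varsigma$ small and minimize over $a$. ∎

**Proof of Theorem 2:** Choose a set $J$ of $q=\lceil(1+\eta)n\rceil\le2n$ indices with $R_j\le R$. For each $j\in J$, Lemma 1 with radius $2R$ and $U=\mathbb R$ gives $F_j$, with a common $b\le CR/K$. Define

$$A_{ji}=\langle\nabla F_j(0),x_i\rangle\qquad(i,j\in J).$$

This matrix has unit diagonal. Let $Q$ be the orthogonal projection onto $\ker X_J$. Its rank $k$ is at least $\eta n$, and $AQ=0$.

Let $D\ge1$ be an integer. By Bernstein's inequality and the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-\mu_D,\mu_D]$ with total variation at most $D/\mu_D\le4\sqrt D$ such that $\int P\,d\nu=P'(0)$ for every polynomial of degree at most $D$.

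Write $\nu_l=\int u^l\,d\nu$. Let $\Psi_i\in\mathcal F$ have tensors $\nu_lx_i^{\otimes l}$ for $l>D$ and zero for $l\le D$. By (11), $\|\Psi_i\|\le4\sqrt D\,2^{-D}$. Termwise integration yields $A=E-B$, where

$$E_{ji}=\int F_j(ux_i)\,d\nu(u),\qquad B_{ji}=\langle F_j,\Psi_i\rangle.$$

For $i\ne j$, we have $|E_{ji}|\le4b\sqrt D$. Put $\zeta=Kb\sqrt D\,2^{-D}$. Then $|B_{jj}|\le\zeta$, and the nuclear norm of $B$ is at most

$$\Big(\sum_j\|F_j\|^2\Big)^{1/2}\Big(\sum_i\|\Psi_i\|^2\Big)^{1/2}\le q\zeta.$$

Let $E^{\rm off}$ and $B^{\rm off}$ denote the off-diagonal parts, so that $A=I+E^{\rm off}-B^{\rm off}$. From $\operatorname{tr}(AQ)=0$, $\|Q\|_{\rm op}=1$ and $\|Q\|_F=\sqrt k$,

$$k=\operatorname{tr}(B^{\rm off}Q)-\operatorname{tr}(E^{\rm off}Q)\le2q\zeta+4qb\sqrt{Dk}.$$

Since $Kb\le CR$, we can choose $D\le C\log(eR/\eta)$ so that $\zeta\le\eta/8$. Then $2q\zeta\le k/2$, and

$$\sqrt{\eta n}\le\sqrt k\le16nb\sqrt D\le CnR\sqrt D/K.$$

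This is (4).

For (5), put $R=c'K/\sqrt{n\log(e+K^2/n)}$ with $c'$ sufficiently small in terms of $\eta$. If $R\ge1$, then (4) fails, so fewer than $(1+\eta)n$ indices have $R_j\le R$. If $R<1$, use $R_j\ge c$. ∎

**Proof of Theorem 3:** For $K=1$ the claim follows from $R_j\ge c$. Let $K\ge2$, take $\kappa$ from Lemma 2(b), and suppose that $2n$ indices have $R_j^\kappa<R$.

Apply Lemma 1 with $U=[\kappa\sqrt{\log K},\infty)$, and form the $2n\times2n$ matrix $A$ as above. It has unit diagonal and rank at most $n$. By Lemma 2(b), its off-diagonal entries are bounded by $m=C_\eta RK^{\eta-1}$. Therefore

$$4n^2=(\operatorname{tr}A)^2\le n\|A\|_F^2\le n(2n+4n^2m^2).$$

Thus $m^2\ge1/(2n)$, which gives $R\ge c_\eta K^{1-\eta}/\sqrt n$. ∎

**Proof of Proposition 1:** Assume $z\ne0$, and let constants depend on $(\delta,\varsigma)$. By definition of the norm, $\sum_i\psi(t_i)\le K^2$. In particular, $\max_it_i\le C\sqrt{\log p}$.

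Put $d=\beta/\sqrt2-\tilde\beta$, $u=Gd$ and $\epsilon''=Y''-X\beta/\sqrt2$. Then

$$\frac{\Delta}{\sqrt2\,b}=\sum_{i\ne j}\operatorname{sgn}(z_i)\big\{t_id_i-f_{t_i}(u_i+\langle x_i,\epsilon''\rangle)\big\}. \tag{13}$$

Condition on $Y'$. By Lemma 3, outside an event of probability $\varsigma/2$ we have $\|d\|_2\le C\sqrt{K\log p}$.

Let $T$ consist of the support of $d$ and the $K$ other indices with the largest $|u_i|$, or all other indices if fewer remain. Then $|T|\le4K$ and $(u-d)_T=(G_{TT}-I)d_T$. With $\varrho=Cp^{-\delta}\sqrt{\log p}$, Assumption 1 gives

$$\|(u-d)_T\|_2\le\sqrt K\varrho,\qquad\|(u-d)_T\|_1\le2K\varrho,\qquad\max_{i\notin T}|u_i|\le\varrho.$$

The quantity $\varrho$ is bounded by a constant, which we take as $u_0$ in Lemma 4. All sums below omit $i=j$. Since $r\delta\ge2$, Lemma 4(b) gives

$$\sum_{i\notin T}|H_{t_i}^{(l)}(u_i)|\le Cp(\log p)^r\varrho^r\le C\qquad(0\le l\le r). \tag{14}$$

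By Lemma 4(a) and (14), the conditional mean of (13) has absolute value at most

$$C|T|+\sum_{i\in T}t_i|u_i-d_i|+C\le CK.$$

For the variance, let $w_l$ have entries $\operatorname{sgn}(z_i)H_{t_i}^{(l)}(u_i)$ for $i\ne j$, and zero at $j$. The Hermite expansion shows that the conditional variance of (13) equals

$$\sum_{l\ge1}w_l^\top G^{\circ l}w_l/l!.$$

For $l>r$, use (10). For $l\le r$, Schur's inequality for entrywise products gives $\|G_{TT}^{\circ l}\|_{\rm op}\le\|G_{TT}\|_{\rm op}\le2$. Together with (14), this yields

$$w_l^\top G^{\circ l}w_l\le4\|(w_l)_T\|_2^2+2\|(w_l)_{T^c}\|_1^2\le4\|w_l\|_2^2+C.$$

Moreover, $\sum_{l\ge1}w_{l,i}^2/l!=\operatorname{Var}f_{t_i}(u_i+Z)$. By Lemma 4(c), the variance of (13) is therefore at most

$$C\Big\{1+|T|+\sum_i\psi(t_i)\Big\}\le CK^2.$$

Chebyshev's inequality and $Kb=\|z\|_{(K)}$ finish the proof. ∎

**Proof of Theorem 4:** The upper bound follows from Proposition 1.

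For the lower bound, let $R>R_j$, take $F$ and $b$ from Lemma 1 with $U=\mathbb R$, and put $a=\nabla F(0)$. For $i\ne j$, set

$$s_i^2=b^{-2}\sum_{l>r}\langle\Gamma_l,x_i^{\otimes l}\rangle^2/l!.$$

By (10), $\sum_is_i^2\le2\|F\|^2/b^2\le K^2$. Lemma 2(a), applied to $F(ux_i)/b$, gives

$$\psi\big(|\langle a,x_i\rangle|/(C_rb)\big)\le s_i^2.$$

Summing over $i\ne j$ shows that $\|z(a)\|_{(K)}\le C_rKb$. Also $\|a\|_2\le Kb/4$, and $Kb\le CR$. ∎

**Proof of Theorem 5:** All events below have probability tending to one, and constants may depend on $\eta$. The restricted isometry constant of order $4K$ is at most $C\sqrt{K\log p/n}$ [21, Theorem 5.65]. Thus Assumption 1 holds with $\delta=\eta^2/3$, and it remains to evaluate (7).

Write $\ell=\log(ep/n)$. The unnormalized columns $\tilde x_i$ all have norms between $0.9\sqrt n$ and $1.1\sqrt n$.

*Upper bound.* We find $a\in\mathcal A_j$ with $\|a\|_2\le4$ such that $v_i=\sqrt n|\langle a,x_i\rangle|$ satisfies

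$$\sum_{i\ne j}e^{v_i^2/25}\le3p,\qquad\text{and also}\quad\max_{i\ne j}v_i\le10\sqrt\ell\ \text{ when }K^2>p. \tag{15}$$

If $K^2\le p$, take $a=x_j$. Given $x_j$, the $v_i$ are independent and their even moments are bounded by those of $N(0,1)$. Chebyshev's inequality gives (15).

If $K^2>p$, we use the projection argument of [18]. Condition on $X_{-j}$ and let

$$\mathcal B=\Big\{w\in\mathbb R^n:\ \sum_{i\ne j}e^{\langle w,x_i\rangle^2/4}\le3p,\ \ \max_{i\ne j}|\langle w,x_i\rangle|\le4\sqrt\ell\Big\}.$$

Let $\gamma_n$ be standard Gaussian measure. The first constraint has measure at least $1/2$, by Markov's inequality. Symmetric convex sets are positively correlated under $\gamma_n$ [19], so

$$\gamma_n(\mathcal B)\ge\tfrac12(1-e^{-8\ell})^p\ge\tfrac12e^{-n/100}.$$

Gaussian concentration [13] gives $\gamma_n(\mathcal B)\,\mathbb P\{\operatorname{dist}(\tilde x_j,\mathcal B)\ge s\}\le e^{-s^2/4}$. Hence some $w\in\mathcal B$ lies within $\sqrt n/2$ of $\tilde x_j$. It satisfies $\langle w,x_j\rangle\ge0.4\sqrt n$ and $\|w\|_2\le1.6\sqrt n$. The vector $a=w/\langle w,x_j\rangle$ has the required properties.

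Put $t_i=v_i/(10\omega)$. If $K^2\le p$, then $t_i^2\le v_i^2/100$ and $t_i^{-2}\ge2\omega-v_i^2/100$. If $K^2>p$, then

$$t_i^2=\frac{v_i^2}{100}\cdot\frac{\ell+\log(K^2/p)}{\ell}\le\frac{v_i^2}{100}+\log(K^2/p).$$

In either case, (15) gives $\sum_i\psi(t_i)\le3K^2$. By convexity of $\psi$,

$$\|z(a)\|_{(K)}\le30K\omega/\sqrt n. \tag{16}$$

*Lower bound.* Fix an integer $q$ with $(1+\eta/2)n\le q\le p-1$. For $i\ne j$, write $\tilde x_i=\zeta_ix_j+w_i$ with $w_i\perp x_j$. Given $x_j$, the $\zeta_i$ are independent $N(0,1)$ variables, independent of the $w_i$.

Let $I$ index the $q$ largest $|\zeta_i|$. At least $q/2$ of them exceed the number $s$ defined by $\mathbb P(|Z|>s)=3q/\{4(p-1)\}$. Hence $\|\zeta_I\|_2^2\ge cq\log(ep/q)$.

For $a\in\mathcal A_j$, we have $\langle a,\tilde x_i\rangle=\zeta_i+\langle a,w_i\rangle$. As $a$ varies, $(\langle a,w_i\rangle)_{i\in I}$ ranges over a uniformly distributed $(n-1)$-dimensional subspace of $\mathbb R^q$, independent of $\zeta_I$. The squared distance from $\zeta_I$ to that subspace is $\|\zeta_I\|_2^2$ times a $\operatorname{Beta}((q-n+1)/2,(n-1)/2)$ variable, and this variable is at least $c$. Therefore, simultaneously for all $a\in\mathcal A_j$,

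$$q^{-1}\sum_{i\in I}\langle a,x_i\rangle^2\ge c\log(ep/q)/n.$$

Jensen's inequality for $s\mapsto\psi(\sqrt s)$ now gives

$$\|z(a)\|_{(K)}\ge\frac{cK\sqrt{\log(ep/q)}}{\sqrt n\,\psi^{-1}(K^2/q)}. \tag{17}$$

If $K^2>p$, take $q=\lceil(1+\eta/2)n\rceil$. If $K^2\le p$ and $K\sqrt p\ge4n$, take $q=\lfloor K\sqrt p/2\rfloor$. In both cases, (6) shows that (17) is at least $cK\omega/\sqrt n$. In the remaining case, $K\omega\le C(K\sqrt p)^{1/2}\le C\sqrt n$. Since $\|a\|_2\ge1$ on $\mathcal A_j$, this proves (i).

*Thresholds.* Put $M=K/\sqrt n$. If $M\le1$, then $M\omega=M\ell+2M\log(1/M)$. If $M>1$, then $\omega\ge1/\sqrt{\log(eM^2)}$, and the definition of $\omega$ shows that $M\omega$ is bounded exactly when both $M$ and $\ell$ are. Thus $M\omega=O(1)$ if and only if $M\ell=O(1)$, which proves (ii).

If $M\ell\to0$, then $M\omega\to0$ and eventually $K^2\le p$. By (16), $\|z(x_j)\|_{(K)}\to0$. Since $\langle x_j,\epsilon\rangle\sim N(0,1)$, Proposition 1 gives (iii). ∎

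## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18:3–15, 2009.

[2] T. B. Armstrong, M. Kolesár, and S. Kwon. Bias-aware inference in regularized regression models. arXiv:2012.14823, 2020.

[3] P. C. Bellec and C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*, 28:713–743, 2022.

[4] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[5] T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *The Annals of Statistics*, 45:615–646, 2017.

[6] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39:1012–1041, 2011.

[7] Z. Chen, J. Li, K. Tian, and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.

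[8] O. Collier, L. Comminges, and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *The Annals of Statistics*, 45:923–958, 2017.

[9] O. Collier, L. Comminges, and A. B. Tsybakov. On estimation of nonsmooth functionals of sparse normal means. *Bernoulli*, 26:1989–2020, 2020.

[10] D. L. Donoho. Statistical estimation and optimal recovery. *The Annals of Statistics*, 22:238–270, 1994.

[11] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15:2869–2909, 2014.

[12] A. Javanmard and A. Montanari. Debiasing the lasso: optimal sample size for Gaussian designs. *The Annals of Statistics*, 46:2593–2622, 2018.

[13] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[14] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

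[15] J. Nelson, H. L. Nguyen, and D. P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra and its Applications*, 441:152–167, 2014.

[16] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[17] Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics*, 43:991–1026, 2015.

[18] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 46:224–234, 2017.

[19] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48:139–145, 2014.

[20] S. van de Geer, P. Bühlmann, Y. Ritov, and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics*, 42:1166–1202, 2014.

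[21] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, pages 210–268. Cambridge University Press, 2012.

[22] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20:397–399, 1974.

[23] J. Xie and D. Huang. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360, 2026.

[24] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B*, 76:217–242, 2014.

[25] Y. Zhu, X. Shen, and W. Pan. On high-dimensional constrained maximum likelihood inference. *Journal of the American Statistical Association*, 115:217–230, 2020.
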